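\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\wce}{\textup{WCE-FEAS}}
\newcommand{\sce}{\textup{SCE-FEAS}}

\title{A Short Proof that Counterfactual Explanations\\
for Integer Optimization Are $\Sigma_2^p$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual explanation (CE) for an integer program is a change of its
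parameters after which some optimal solution (weak CE), or every optimal
solution (strong CE), has a requested property. Engelhardt, Kurtz, Birbil and
Ralphs proved that deciding whether a CE exists is $\Sigma_2^p$-complete, even
for binary programs with one constraint. Their proof relies on the hardness of
knapsack interdiction with unit costs and on a theorem about mixed-integer
quadratic programming. We give a direct proof that needs neither. Hardness
follows from quantified 3-satisfiability by one short lemma, which covers weak
CEs, strong CEs and inapproximability together. The lemma also gives a stronger
statement: the problems stay complete when only one coefficient is mutable, its
range is an interval, and the request is that one variable equal one.

\vspace{0.2cm}
\noindent\textbf{Keywords}: counterfactual explanations, integer optimization,
polynomial hierarchy, knapsack problem
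\end{abstract}

\section{Introduction}

When an integer program selects the projects to be funded from a budget, the
owner of a rejected project may ask what would have had to be different for it
to be selected. A counterfactual explanation (CE) answers with an admissible
change of the data. Engelhardt, Kurtz, Birbil and Ralphs
\cite[Theorems~2 and~5]{EKBR25} showed that the existence of a weak or a strong
CE is $\Sigma_2^p$-complete, even if all variables are binary, there is one
constraint, and only the coefficients of that constraint may change. They also
ruled out constant-factor approximation of the cheapest weak CE unless the
polynomial hierarchy collapses. This hardness is part of the motivation for
recent heuristics \cite{GKM26}.

The reduction in \cite{EKBR25} is brief because it starts from knapsack
interdiction with unit costs, which is nearly a special case of the CE problem.
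The work lies in the hardness of that problem, due to Boggio Tomasaz, Carvalho,
Cordone and Hosteins \cite[Section~2.1]{BCCH24}. They use four items for each
existential variable and different digit patterns for weights and profits. Two
inductions over the digits then show that both players must choose sets that
represent truth assignments. Gr\"une and Wulf \cite{GW25} obtain the same
hardness from a general theorem on interdiction and a gadget that protects items
from deletion. For membership in $\Sigma_2^p$, the proof in \cite{EKBR25} invokes
the theorem that mixed-integer quadratic programming is in $\NP$ \cite{DDM17}.

Our proof combines three known devices. The first is to write clauses as digits
of one number, with slack items of sizes $1$ and $2$, as in the textbook
reduction to subset sum \cite[Theorem~34.15]{CLRS09}. The second is to let an
integer from an interval stand for the outer truth assignment. This underlies the
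subset-sum-interval problem of Eggermont and Woeginger \cite{EW12}, from which
Caprara, Carvalho, Lodi and Woeginger \cite{CCLW14} derived the hardness of
bilevel knapsack problems, including one in which the leader sets the capacity.
The third is a switch variable that satisfies all clauses at a small cost. A
switch variable also serves as the single required element in the hardness proof
for partial inverse problems, where the objective is mutable \cite{GHJ26}.

The closest construction we know is that of Sugishita and Carvalho
\cite[Proposition~8]{SC26} for bilevel programs with one leader variable. It uses
the second and third devices, but has one constraint for each clause and an
additional equation. Their result for one follower constraint
\cite[Proposition~7(iii)]{SC26} uses a separate reduction with many leader
variables. Our observation is that the switch allows all constraints to be merged
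into one inequality. With the switch on, that inequality can be met with equality
for every value of the parameter. The objective can therefore enforce equality,
and an optimal solution uses the switch exactly when it must.

This note contributes the following.
\begin{itemize}
\item We prove hardness by a single reduction from quantified 3-satisfiability.
It has one item per variable, two per clause, and two more. The admissible
parameter values are in bijection with the outer truth assignments, so no gadget
or induction is needed to control the choice of parameters.
\item We prove membership from the standard size bound for solutions of integer
linear programs (ILPs).
\item We obtain the theorems of \cite{EKBR25} under tighter restrictions. In
their instances all weights are mutable, subject to a joint budget, and the
request is a bound on the objective value. In ours, one weight ranges over an
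interval and the request is that one item be selected.
\end{itemize}

\section{Definitions}

We use the model of \cite{EKBR25}. For integer parameters
$(c,A,b)\in\Z^n\times\Z^{m\times n}\times\Z^m$, consider
\begin{equation}\label{eq:ip}
\min\{c^\top x : x\in\F(A,b)\},
\qquad \F(A,b):=\{x\in\X : Ax\ge b\},
\end{equation}
where $\X\subseteq\Z_+^n$ does not depend on the parameters. An instance consists
of $\X$, a \emph{favored solution space} $\D\subseteq\Z_+^n$ that meets $\X$, a
bounded \emph{mutable parameter space} $\cH$ of integer triples $(c,A,b)$, and
\emph{present parameters} $(\hat c,\hat A,\hat b)\in\cH$. If $m=1$, we write
$a^\top$ for the only row of $A$.

\begin{definition}
A triple $(c,A,b)\in\cH$ is a weak CE if at least one optimal solution of
\eqref{eq:ip} belongs to $\D$.
\end{definition}

\begin{definition}\label{def:strong}
A weak CE is a strong CE if all optimal solutions of \eqref{eq:ip} belong to
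$\D$.
\end{definition}

The problems \wce{} and \sce{} ask whether a weak or a strong CE exists,
respectively. One may also count as strong CEs the triples for which
\eqref{eq:ip} has no optimal solution; Remark~\ref{rem:empty} covers that reading.

Numbers are encoded in binary, and $\X$, $\D$ and $\cH$ are given as feasible
regions of ILPs with integer data. The descriptions may contain auxiliary
variables. If that of $\D$ does, then for \sce{} we assume, as in
\cite[Section~3.2]{EKBR25}, that the condition $x\notin\D$ is also given by an ILP
of polynomial size.

The \emph{cost} of a CE is its distance from the present parameters, under any
nonnegative measure $\delta$ that vanishes exactly on pairs of equal triples. An
algorithm \emph{approximates within factor} $\alpha\ge1$ if, whenever a CE exists,
it returns one whose cost is at most $\alpha$ times the minimum.

\section{Complexity}

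We use the characterization $\Sigma_2^p=\NP^{\NP}$, polynomial many-one
reductions, and only the following two classical facts.
\begin{enumerate}
\item[(F1)] Given a 3-CNF formula $\varphi(y,z)$, it is $\Sigma_2^p$-complete to
decide whether some assignment $y$ makes $\varphi(y,\cdot)$ unsatisfiable
\cite{Sto76,Wra76}. Satisfiability of 3-CNF formulas is $\NP$-complete
\cite[Chapter~34]{CLRS09}.
\item[(F2)] There is a polynomial $p$ such that every ILP of encoding size $N$
with a finite optimum has an optimal solution of size at most $p(N)$
\cite[Section~17.1]{Sch86}. In particular, ILP feasibility is in $\NP$.
\end{enumerate}

\subsection{Weak Counterfactual Explanations}

For membership, we fix the parameters before choosing a small solution. All
conditions on that solution are then linear.

\begin{theorem}\label{thm:weak-in}
\wce{} belongs to $\Sigma_2^p$.
\end{theorem}

\begin{proof}
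As $\cH$ is bounded, each coordinate has a finite minimum and maximum over $\cH$.
By (F2), every point of $\cH$ therefore has polynomial size. If $(c,A,b)$ is a
weak CE, then (F2) gives a minimizer $x^*$ of $c^\top x$ over $\F(A,b)\cap\D$ of
polynomial size, and $x^*$ is optimal for \eqref{eq:ip}.

We guess $(c,A,b,x^*)$ and use the $\NP$ oracle to check that $(c,A,b)\in\cH$, that
$x^*\in\F(A,b)\cap\D$, and that no $x\in\F(A,b)$ has $c^\top x\le c^\top x^*-1$.
Each check is an ILP feasibility question, and together they certify a weak CE.
\end{proof}

We turn to the reduction. Let $\varphi(y,z)$ have outer variables
$y_1,\dots,y_k$ and $q\ge1$ clauses, each with three literals, not necessarily
distinct. Reading a negated variable $\neg v$ as $1-v$, let $L_j(y,z)$ be the sum
of the literals of clause $j$. Thus $L_j$ is an affine function that counts true
literals. We add binary slack variables $r_j,r'_j$ for each clause, a binary
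switch $s$, and a binary variable $u$ that carries the mutable coefficient. For
$x=(y,z,r,r',s,u)$, define the affine functions
\[
e_j(x):=1+r_j+2r'_j-s-L_j(y,z),
\qquad
g(x):=\sum_{i=1}^k 2^{i-1}y_i+2^k\sum_{j=1}^q 5^{j-1}e_j(x).
\]
For $t\in\{0,\dots,2^k-1\}$, let $y^t\in\{0,1\}^k$ be given by
$t=\sum_i 2^{i-1}y^t_i$, and consider
\begin{equation}\label{eq:Pt}\tag{$P_t$}
\begin{aligned}
\min\quad & 2g(x)+s+2^{k+1}(1-u)\\
\text{s.t.}\quad & g(x)-tu\ge0,\\
& x\in\{0,1\}^n.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:main}
Problem \eqref{eq:Pt} is feasible. If $\varphi(y^t,\cdot)$ is satisfiable, all its
optimal solutions have $s=0$. Otherwise, all of them have $s=1$.
\end{lemma}

\begin{proof}
For binary $x$ we have
\begin{equation}\label{eq:digits}
g(x)=t\quad\Longleftrightarrow\quad
y=y^t\ \text{ and }\ e_1(x)=\dots=e_q(x)=0.
\end{equation}
Indeed, reducing $g(x)=t$ modulo $2^k$ gives $y=y^t$, and so
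$\sum_j5^{j-1}e_j(x)=0$. The first nonzero $e_j(x)$ would then be a multiple of
$5$, whereas $|e_j(x)|\le4$. The converse is immediate.

Call $x$ \emph{exact} if $u=1$ and $g(x)=t$. Since $1+r_j+2r'_j$ takes the values
$1,2,3,4$, the slacks can make $e_j(x)$ zero if and only if $s+L_j(y,z)\ge1$. By
\eqref{eq:digits}, an exact point with $s=1$ always exists, and one with $s=0$
exists if and only if $\varphi(y^t,\cdot)$ is satisfiable.

An exact point is feasible and has value $2t+s\le2t+1$. Every other feasible point
has value at least $2t+2$: either $u=1$ and $g(x)\ge t+1$, or $u=0$ and
$g(x)\ge0$, in which case the value is at least $2^{k+1}\ge2t+2$. Hence the optimal
solutions are the exact points with the smallest $s$.
\end{proof}

\begin{theorem}\label{thm:weak}
\wce{} is $\Sigma_2^p$-complete. Unless $\PT=\NP$, no polynomial-time algorithm
approximates a cheapest weak CE within any factor, even if a CE is known to exist.
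Both claims hold when $m=1$, $\X=\{0,1\}^n$ and
$\cH=\{\hat c\}\times\cH_a\times\{\hat b\}$, where $\cH_a$ lets one coefficient
range over an integer interval and fixes the others, and $\D$ fixes one variable
to one.
\end{theorem}

\begin{proof}
In \eqref{eq:Pt}, drop the constant term of the objective and move the constant
term of $g$ to the right-hand side. This gives a problem of the form
\eqref{eq:ip} with integer parameters $(\hat c,a^t,\hat b)$ whose entries have
$O(k+q)$ bits. Only the coefficient $-t$ of $u$ in $a^t$ depends on $t$. Set
\[
\cH_a=\{a^t: t=0,\dots,2^k-1\},\qquad \hat a=a^0,\qquad
\D=\{x\in\{0,1\}^n:s=1\}.
\]
The set $\cH_a$ is described by bounds on its coordinates, so the instance can be
written down in polynomial time. By Lemma~\ref{lem:main}, the triple
$(\hat c,a^t,\hat b)$ is a weak CE if and only if $\varphi(y^t,\cdot)$ is
unsatisfiable. As $y^t$ runs through all assignments, hardness follows from (F1).
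Membership is Theorem~\ref{thm:weak-in}.

For the second claim, take any 3-CNF formula $\psi(z)$ and apply the construction
with $k=1$ to $\psi(z)\wedge(\neg y_1\vee\neg y_1\vee\neg y_1)$. Then $t=1$ always
gives a CE, and the present value $t=0$ gives one if and only if $\psi$ is
unsatisfiable. An approximation algorithm must thus return $t=0$, of cost zero,
exactly when $\psi$ is unsatisfiable. This decides satisfiability.
\end{proof}

Since $\PT=\NP$ collapses the polynomial hierarchy, Theorem~\ref{thm:weak} contains
both assertions of \cite[Theorem~2]{EKBR25}. The following example shows the
construction on a small formula.

\begin{example}
For $\varphi=(\neg y\vee z\vee z)\wedge(\neg y\vee\neg z\vee\neg z)$ we have $k=1$ and
\[
g(x)=13y+16z+2r_1+4r'_1+10r_2+20r'_2-12s-20.
\]
Exact points correspond to subsets of $\{13,16,2,4,10,20\}$ with sum $20+t+12s$.
For $t=0$, the subset $\{20\}$ works with $s=0$, so the present parameters are not
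a CE. For $t=1$, no subset sums to $21$, but $13+20=33$. All optimal solutions
then have $s=1$, in agreement with the unsatisfiability of $\varphi(1,\cdot)$.
\end{example}

\begin{remark}
The instances are ordinary knapsack problems after a change of variables. Let
$w_i$ be the coefficient of $x_i$ in $g$, and replace $x_i$ by $1-x_i$ whenever
$w_i>0$. This affects neither $s$ nor $u$, whose coefficients are negative and
zero, respectively. Now $g=W-\sum_i|w_i|x_i$ with $W=\max g\ge0$, and
\eqref{eq:Pt} is equivalent to
\[
\max\Big\{2\sum_i|w_i|x_i-s+2^{k+1}u \;:\;
\sum_i|w_i|x_i+tu\le W,\ x\in\{0,1\}^n\Big\}.
\]
All profits and weights are nonnegative, and $t$ is the weight of item $u$.
\end{remark}

\begin{remark}\label{rem:rhs}
All optimal solutions of \eqref{eq:Pt} have $u=1$. Substituting this value leaves
the problem of minimizing $2g(x)+s$ subject to $g(x)\ge t$, for which
Lemma~\ref{lem:main} therefore holds as well. So both claims of
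Theorem~\ref{thm:weak} remain true if the only mutable parameter is the right-hand
side. This variant is closely related to the capacity-setting problem of
\cite{CCLW14}.
\end{remark}

\subsection{Strong Counterfactual Explanations}

The strong case needs one more oracle query and no further construction.

\begin{theorem}\label{thm:strong-in}
\sce{} belongs to $\Sigma_2^p$.
\end{theorem}

\begin{proof}
Guess and check $(c,A,b,x^*)$ as in the proof of Theorem~\ref{thm:weak-in}. The
weak CE obtained is strong if and only if no $x\in\F(A,b)\setminus\D$ has
$c^\top x\le c^\top x^*$. The existence of such an $x$ is in $\NP$ by (F2): guess an
inequality $d^\top x\ge\beta$ of $\D$ and express $x\notin\D$ by
$d^\top x\le\beta-1$. If $\D$ has auxiliary variables, use the given description
of $x\notin\D$ instead.
\end{proof}

\begin{theorem}\label{thm:strong}
\sce{} is $\Sigma_2^p$-complete. Unless $\PT=\NP$, no polynomial-time algorithm
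approximates a cheapest strong CE within any factor. Both claims hold under the
restrictions of Theorem~\ref{thm:weak}, and also under those of
Remark~\ref{rem:rhs}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, the optimal solutions of \eqref{eq:Pt} all have the same
value of $s$. Weak and strong CEs thus coincide on the instances constructed above,
and the lower bounds carry over. Membership is Theorem~\ref{thm:strong-in}.
\end{proof}

\begin{remark}\label{rem:empty}
Suppose Definition~\ref{def:strong} is extended to the triples in $\cH$ for which
\eqref{eq:ip} is infeasible or unbounded. The lower bounds are unchanged, since
\eqref{eq:Pt} always has an optimum. For membership, the verifier also accepts
these triples, which it recognizes with two more queries. Indeed, by (F2), a
problem \eqref{eq:ip} of size $N$ is unbounded if and only if it has a feasible
point of value less than $-2^{p(N)}\|c\|_1$.
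\end{remark}

\section{Conclusion}

The $\Sigma_2^p$-hardness of weak and strong CEs takes little more than the
textbook proof that subset sum is $\NP$-hard. The binary digits of one parameter
supply the existential quantifier, and the optimality of one switch variable
supplies the universal one. In particular, limiting the number of mutable
parameters does not lower the complexity. The number of values they can take does
matter: if $\cH$ can be listed in polynomial time, each triple can be tested with
an $\NP$ oracle, and both problems lie in $\PT^{\NP}$. It would be useful to know
which structural conditions on \eqref{eq:ip} give the same drop for long intervals.

\end{document}
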